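\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\Ep{{\rm E}}
\def\En{{\mathbb{E}_n}}
\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\title{The Price of Pivotal Estimation with Many Endogenous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pivotal estimators of sparse linear models with $p$ endogenous variables and $K$ instruments use neither the sparsity $s$ nor the noise level $\sigma$. The error bound of Belloni, Hansen and Newey for such an estimator has a side condition which, with strong instruments, amounts to $s^2\log K\lesssim n$. We show that no estimator can dispense with it. Under a normalization implicit in their proof, the constant $1/4$ in the condition can be raised to any number below one, and to no number above one.

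We then determine, up to constants, the cost of not knowing $s$ and $\sigma$. We assume i.i.d.\ sub-Gaussian data, regressors of bounded variance, strong instruments and $K\ge 2p$ polynomial in $n$, and we require confidence $1-1/n$. If either $s$ or $\sigma$ is known, the $\ell_2$-rate $\sigma\sqrt{s\log n/n}$ is attainable up to $s\asymp n/\log n$. If neither is known, it is attainable for all $s\le\bar s$ exactly when $\bar sD(\bar s)\lesssim n$, where $D(s)=s\log(1+\sqrt{K\log n}/s)$. Beyond this threshold, the best bound proportional to $\sigma$ has the additional term $\sigma\sqrt{D(\bar s)/n}$.
\end{abstract}

\section{Introduction}

We ask how much a researcher needs to know in order to estimate the linear model
\begin{equation}\label{model}
y_i=x_i'\beta_0+\xi_i,\qquad \Ep[z_i\xi_i]=0,\qquad i=1,\dots,n.
\end{equation}
Any of the $p$ regressors may be endogenous, there are $K$ instruments, and $\beta_0$ has at most $s$ non-zero entries. With strong instruments, the benchmark $\ell_2$-error is $\sigma\sqrt{s\log K/n}$, where $\sigma^2=\Ep[\xi_i^2]$. We call an estimator \emph{pivotal} if it uses neither $s$ nor $\sigma$. Building on \cite{GRT}, Belloni, Hansen and Newey \cite{BHN} construct a pivotal estimator that attains the benchmark, and they use it as the first step towards simultaneous confidence bands. Their bound holds under a side condition that requires $s\lesssim\sqrt{n/\log K}$. One might suspect an artifact of the method, since with exogenous regressors the square-root Lasso is pivotal up to $s\asymp n/\log p$.

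A demand example shows why the obstruction is real. Suppose that the prices of $s$ products share a common shock, and that quantity tracks the average price closely. One explanation is that each price has a small effect and $\sigma$ is small. Another is that no price has an effect and the common shock enters $\xi_i$, so that $\sigma$ is large. The instruments can separate the two only through their correlation with the average price. Even if $\Ep[z_ix_i']$ is perfectly conditioned, that average may have a first-stage $R^2$ of order $1/s$, which for large $s$ cannot be detected among $K$ instruments. A researcher who knows either $s$ or $\sigma$ can discard one explanation. A researcher who knows neither cannot.

We turn this example into three results. Theorem \ref{thm:constant} is stated in the terms of \cite{BHN}. It shows that their side condition can be relaxed by any factor smaller than four, and that no estimator satisfies their bound once it is relaxed by more.

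Theorem \ref{thm:main} describes, up to constants, which error bounds above the benchmark one estimator can satisfy simultaneously over any given collection of pairs $(s,\sigma)$. It concerns i.i.d.\ sub-Gaussian models with strong instruments, with $K\ge2p$ polynomial in $n$, at confidence $1-1/n$. Knowing one of $s$ and $\sigma$ gives the benchmark up to $s\asymp n/\log n$. If both are unknown, $K=n^a$, and the regressors have bounded variances but may share a common factor, the benchmark is attainable up to the following sparsity, and no further when $p$ is large enough to allow it.
\begin{center}
\begin{tabular}{l|cccc}
 & $a<2/3$ & $2/3\le a<1$ & $a=1$ & $a>1$\\ \hline
threshold & none & $n/\sqrt{K\log n}$ & $\sqrt{n/\log\log n}$ & $\sqrt{n/\log n}$
\end{tabular}
\end{center}
The condition of \cite{BHN} therefore has the optimal order when instruments outnumber observations polynomially. With fewer instruments, or with a bound on the largest eigenvalue of $\Ep[x_ix_i']$, it can be weakened. We reach the threshold by solving convex programs and comparing their solutions in pairs.

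Theorem \ref{thm:iso} shows that the loss does not require an ill-conditioned $\Ep[z_ix_i']$. For $K\ge n^3$ it gives two classes of Gaussian models in which all singular values of this matrix equal $1/2$. The rate $(\log n/n)^{1/2}$ is attainable on each class, but no rate better than $(\log n/n)^{1/4}$ is attainable on their union.

The closest work besides \cite{BHN} is that of Gautier, Rose and Tsybakov \cite{GRT}, who introduced the sensitivities and the self-tuned estimator; see also \cite{GR}. Their error bounds become infinite when a comparable side condition fails. Other estimators for many endogenous variables are analyzed in \cite{Zhu,GLT,CK}. Related conic programs for errors in variables appear in \cite{BCKRT,BRT}, and \cite{BRT} proves a minimax lower bound at a given sparsity. We know of no earlier proof that a side condition of this kind is necessary for all estimators. In exogenous regression, pivotal estimation is possible for $s\log p\lesssim n$ under a restricted eigenvalue condition \cite{BCW,SZ}. Verzelen \cite{Ver} shows that joint adaptation to sparsity and variance can fail there when $s\log(p/s)\gtrsim n$. Under endogeneity, it can fail already at about the square root of that sparsity.

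Our tools have several sources. The function $D$ is a high-confidence form of the sparse detection boundary \cite{Bar,ITV,CCT}, and our $\chi^2$ calculation follows \cite{ITV,Ver}. Its $\sqrt K$ branch is the familiar boundary for many weak instruments \cite{MS}. Comparing two parameter classes is standard in lower bounds for adaptation \cite{BL}, and selection by pairwise comparison goes back to Lepski \cite{Lep}. A heavily weighted data-fit term is used to handle an unknown noise level in \cite{PJ}. Our contribution is to show that pivotal estimation under endogeneity is governed by a first-stage detection problem, and to obtain matching bounds from this link.

Section \ref{sec:model} defines the model class and the estimator. Section \ref{sec:results} states the results. Proofs are in the appendix.

\section{Model and Method}\label{sec:model}

We write $\|m\|$ for the Euclidean norm of a vector, and $\|m\|_{(s)}$ for the Euclidean norm of its $s$ largest entries in absolute value. The sub-Gaussian norm is $\|u\|_{\psi_2}=\inf\{t>0:\Ep e^{u^2/t^2}\le2\}$. An \emph{index} is a linear combination $u$ of $y$ and the entries of $x$. For an index, let $\|u\|_P=(\Ep[u^2])^{1/2}$ and $m(u)=\Ep[zu]$. Let $\Psi=\Ep[zx']$.

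Fix $A\ge3$, $B\ge2$ and $\mu\in(0,1/26]$. Except in Theorem \ref{thm:constant}(a), we assume that $n$ is large, $K\ge2p$ and $n^{1/A}\le K\le n^A$. Constants $c,C,c_0,C_0,\dots$ depend only on $(A,B,\mu)$. With $L=\log n$, sparsity ranges over $1\le s\le s_{\max}=\min\{p,\lfloor c_0n/L\rfloor\}$ for a small constant $c_0$. The number $\Lambda\in[1,\infty]$ below may depend on $n$.

\medskip\noindent
{\bf Condition M$(s,\sigma)$.} {\it (i) The data are i.i.d.\ and obey \eqref{model}, with $\|\beta_0\|_0\le s$ and $\Ep[\xi^2]=\sigma^2>0$. (ii) We have $\|z'\nu\|_{\psi_2}\le B\|\nu\|$ for all $\nu\in\R^K$, and $\|u\|_{\psi_2}\le B\|u\|_P$ for every index $u$. Moreover $\max_j\Ep[x_j^2]\le1$ and $\lambda_{\max}(\Ep[xx'])\le\Lambda$. (iii) The matrix $\Psi$ has full column rank and operator norm at most one, and $\|\Psi\delta\|_{(s)}\ge\mu\|\delta\|$ whenever $\|\delta\|_1\le4\sqrt s\|\delta\|$.}
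\medskip

Let $\M(s,\sigma)$ be the set of such models. Heteroskedasticity is allowed and $\Ep[x\xi]$ is unrestricted. Part (iii) says that instruments are strong at order $s$. Its lower bound is of the kind derived from sparse singular values in the proof of Theorem 1 of \cite{BHN}, and it implies that the population $\ell_q$-sensitivities are at least $cs^{-1/q}$ for $q\in\{1,2\}$. The choice $\Lambda=\infty$ corresponds to Theorem 2 of \cite{BHN}, which restricts the regressors only through entrywise moments.

Three quantities govern the results:
\begin{equation}\label{defs}
r_s=\sqrt{\frac{sL}{n}},\qquad \eps_s=\sqrt{\frac{D(s)}{n}},\qquad \Gamma(s)=(s\wedge\Lambda)\,\eps_s^2,
\end{equation}
where $D(s)=s\log(1+\sqrt{KL}/s)$. All are increasing in $s$, and $cL\le D(s)\le CsL$. In particular $\eps_s\le Cr_s$, and we take $c_0$ small enough that $\eps_s\le1$. Up to constants, $n/(s\wedge\Lambda)$ is the smallest possible concentration parameter of $x'\delta$ for an $s$-sparse $\delta$, while $D(s)$ is the concentration needed to detect a first stage spread over $s$ unknown instruments. The ratio of the second to the first is $\Gamma(s)$.

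Let $\Theta\subseteq\{1,\dots,s_{\max}\}\times(0,\infty)$ be the set of pairs $(s,\sigma)$ that the researcher considers possible. A \emph{profile} is a finite function $\psi$ on $\Theta$ with $\psi(s,\sigma)\ge\sigma r_s$. It is \emph{attainable} if a single estimator $\hat\beta$ satisfies
\begin{equation}\label{attain}
P\big(\|\hat\beta-\beta_0\|\le\psi(s,\sigma)\big)\ge1-1/n\qquad\text{for all }(s,\sigma)\in\Theta\text{ and }P\in\M(s,\sigma).
\end{equation}
Little is lost by requiring $\psi\ge\sigma r_s$. When $p/s$ exceeds a power of $n$, this order cannot be improved even in the exogenous submodel with $s$ and $\sigma$ known \cite{Ver}.

We now construct an estimator for given $\Theta$ and $\psi$. Split the data into four folds of size $\lfloor n/4\rfloor$, and let $\mathbb E_l$ denote the average over fold $l$. Put $\hat m_l(u)=\mathbb E_l[zu]$ and $\|u\|_{\hat P}=(\mathbb E_1[u^2])^{1/2}$.

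First, for each $s\le s_{\max}$, solve the convex program
\begin{equation}\label{program}
\bar b_s\in\arg\min_b\ \frac{\|b\|_1}{\sqrt s}+4C_0\,G_s(y-x'b),\qquad G_s(u)=\|\hat m_1(u)\|_{(s)}+r_s\|u\|_{\hat P}.
\end{equation}
Keep the $s$ largest entries of $\bar b_s$. Replace the remainder by its $s$-sparse greedy approximation from Lemma \ref{lem:maurey}, in the norm $h\mapsto(\|h\|^2+\|x'h\|_{\hat P}^2)^{1/2}$. This gives a $2s$-sparse candidate $b_s$, with residual $u_s=y-x'b_s$.

Second, for each $s'<s$, choose instruments for comparing $b_s$ with $b_{s'}$. Let $J=J_{ss'}$ contain the positions of the $k_s$ largest absolute entries of $\hat m_2(u_{s'}-u_s)$, where $k_s=\min\{K,\max(s,\lceil s^2/L\rceil)\}$. Estimate $\|m(u)_J\|$ by
\[
N_{ss'}(u)=N_{s's}(u)=\big(\max\{0,\ \hat m_3(u)_J'\,\hat m_4(u)_J\}\big)^{1/2}.
\]

Third, \emph{accept} a pair $(s,\sigma)\in\Theta$ if
\begin{align}
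\|u_s\|_{\hat P}&\le C_1\sigma,\label{acc1}\\
N_{ss'}(u_s)&\le C_1\{\sigma r_s+\|u_s\|_{\hat P}\,\eps_{s\vee s'}\}&&\text{for all }s'\ne s,\label{acc2}\\
\|b_s-b_{s'}\|&\le C_1\{N_{ss'}(u_{s'}-u_s)+\|u_{s'}-u_s\|_{\hat P}\,\eps_s\}&&\text{for all }s'<s.\label{acc3}
\end{align}
Condition \eqref{acc2} checks the moment restrictions at $b_s$. Condition \eqref{acc3} checks that the direction from each sparser candidate to $b_s$ could have a strong first stage.

Finally, let $\hat s$ minimize $\inf\{\psi(s,\sigma):(s,\sigma)\text{ is accepted}\}$ over $s$, with $\inf\emptyset=\infty$, and set $\hat\beta=b_{\hat s}$. The constants $C_0$ and $C_1$ are fixed in the proof. Thus the estimator does not use the true $(s,\sigma)$, but unlike that of \cite{BHN} it does use the class constants $(A,B,\mu)$. Our lower bounds apply to estimators that know these constants.

\section{Theoretical Results}\label{sec:results}

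\subsection{The Side Condition of Belloni, Hansen and Newey}

We first recall Theorem 2 of \cite{BHN}. Let $\En$ be the full-sample average and $\hat\Psi=\En[zx']$. Define
\[
T(b)=\max_{\ell}\{\En[z_\ell^2(y-x'b)^2]\}^{1/2},\qquad H_n=\max_{\ell,j}\En[z_\ell^2x_j^2],
\]
\[
\kappa_q(s)=\min\big\{\|\hat\Psi\delta\|_\infty:\ \|\delta\|_q=1,\ \|\delta_{S^c}\|_1\le3\|\delta_S\|_1\text{ for some }|S|\le s\big\}.
\]
Fix $\alpha\in(0,1/2)$ and let $\tau=n^{-1/2}\Phi^{-1}(1-\alpha/(2K))$.\footnote{The statement in \cite{BHN} has $2p$ in place of $2K$. The union bound in its proof uses $2K$.} Condition IV1 of \cite{BHN} asks for independence and a third-moment bound, and it holds in all our Gaussian examples. Under it, $\beta_0$ belongs to
\[
\mathcal B=\{b:\ \|\En[z(y-x'b)]\|_\infty\le\tau T(b)\}
\]
with probability at least $1-\alpha-o(1)$. Suppose that the side condition
\begin{equation}\label{side}
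\tau H_n\le\theta\,\kappa_1(s)
\end{equation}
holds with $\theta=1/4$ and probability tending to one. Then the estimator of \cite{BHN} satisfies
\begin{equation}\label{bhn}
\|\hat\beta-\beta_0\|_q\le M\,\tau\,T(\beta_0)/\kappa_q(s)
\end{equation}
with $M=4$ and probability at least $1-\alpha-o(1)$. The proof uses $H_n$ as an $\ell_1$-Lipschitz constant of $T$, which is valid when $H_n\ge1$. We keep this normalization.

\begin{theorem}[Critical Constant]\label{thm:constant}
(a) Let $\theta<1$ and let $\hat\beta$ be a sparsest element of $\mathcal B$. On the event that $\beta_0\in\mathcal B$, $H_n\ge1$ and \eqref{side} holds, the bound \eqref{bhn} holds for all $q\ge1$ with $M=2/(1-\theta)$.

(b) Let $\theta>1$ and $n^2\le K\le n^A$. There are $p\asymp\sqrt{n/L}$ and finite sets $\mathcal P_n$ of i.i.d.\ Gaussian models \eqref{model}, each with $\Psi$ of full column rank and with a sparsity bound $s\in\{1,p\}$, that have the following properties. With probability tending to one uniformly over $\mathcal P_n$, we have $H_n\ge1$, condition \eqref{side} holds, and $\tau T(\beta_0)/\kappa_1(s)=O(\tau)$. Nevertheless,
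\[
\inf_{\hat\beta}\max_{P\in\mathcal P_n}P\big(\|\hat\beta-\beta_0\|_1\ge1/2\big)\ge1/2-o(1).
\]
The implied constants depend on $\theta$ and $A$.
\end{theorem}

Part (a) is a short variant of arguments in \cite{GRT}, and its estimator requires a combinatorial search. The content of the theorem is part (b). For $\theta>1$, no estimator satisfies \eqref{bhn} with $q=1$ and probability $1-\alpha-o(1)$, even if $M$ grows at any rate $o(\sqrt{n/L})$.

\subsection{Attainable Error Bounds}

The next theorem is our main result. It reduces attainability to a condition on pairs of points of $\Theta$.

\begin{theorem}[Attainable Profiles]\label{thm:main}
There are constants $c_1,c,C>0$ such that the following holds for every $\Theta$, every profile $\psi$ and every $\Lambda$.

(a) Suppose that
\[
\max\{\psi(s,\sigma),\psi(s',\sigma')\}\ge\sigma'\eps_s
\]
for all $(s,\sigma),(s',\sigma')\in\Theta$ with $\Gamma(s)>c_1$. Then the estimator of Section \ref{sec:model} attains $C\psi$.

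(b) Conversely, if $\psi$ is attainable, then
\[
\max\{\psi(s,\sigma),\psi(s',\sigma')\}\ge c\,\sigma'\eps_s
\]
for all $(s,\sigma),(s',\sigma')\in\Theta$ with $\Gamma(s)\ge2$. If $K/(s^2L)\to\infty$, this remains true when $1/n$ in \eqref{attain} is replaced by any fixed number below $1/2$.
\end{theorem}

The quantity $\sigma'\eps_s$ combines the noise level of one class with the sparsity of the other. It exceeds both benchmarks by more than a constant only if the sparser class is also the noisier one. This explains the first corollary.

\begin{corollary}[One Parameter Known]\label{cor:one}
If all pairs in $\Theta$ have the same $s$, or all have the same $\sigma$, then $C\sigma r_s$ is attainable.
\end{corollary}

\begin{corollary}[Both Parameters Unknown]\label{cor:both}
Let $\bar s\le s_{\max}$ and $\Theta=\{1,\dots,\bar s\}\times(0,\infty)$.

(a) If $\Gamma(\bar s)\le c_1$, then $C\sigma r_s$ is attainable.

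(b) The profile $C\sigma(r_s+\eps_{\bar s})$ is always attainable. If $\Gamma(\bar s)\ge2$, every attainable profile of the form $\sigma\phi(s)$ satisfies $\phi(s)\ge c(r_s+\eps_{\bar s})$ for all $s\le\bar s$.

(c) Let $K\ge n^3$ and $\Gamma(\bar s)\ge2$, and restrict $\sigma$ to $[1,R]$. The infimum of the $M\ge1$ for which $M\sigma r_s$ is attainable is of order $\min\{R,\sqrt{\bar s}\}$.
\end{corollary}

For $\Lambda=\infty$, solving $sD(s)\asymp n$ gives the table in the introduction. The transition is abrupt. For $K=n^a$ with $a>1$, multiplying $\bar s$ by a constant across the threshold raises the best bound at $s=1$ from $\sigma(L/n)^{1/2}$ to $\sigma(L/n)^{1/4}$. When $KL\le\bar s^2$, the additional term in (b) is of order $\sigma(KL)^{1/4}/\sqrt n$ and stops growing with $\bar s$. Part (c) says that with very many instruments, one cannot do better than to fix one of $s$ and $\sigma$ at its upper bound.

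If $\Lambda$ is bounded, then $\Gamma(s)\le c_1$ for all $s$ up to a constant multiple of $n/L$. The square-root threshold is thus caused by common movement in the regressors. Condition IV of \cite{BHN}, which they impose for inference, rules out such movement. Their estimation theorem allows it.

\subsection{A Perfectly Conditioned Example}

In the proof of Theorem \ref{thm:main}(b), the sparser model has strong instruments at its own order, but $\Psi$ is nearly singular in a denser direction. With enough instruments, this feature can be removed.

\begin{theorem}\label{thm:iso}
Let $\Lambda=\infty$, $p\ge\sqrt n$ and $K\ge n^3$. There are $s\asymp(n/L)^{1/2}$ and $\sigma\asymp(L/n)^{1/4}$ such that the bound $C(L/n)^{1/2}$ is attainable on each of $\M(1,1)$ and $\M(s,\sigma)$ separately, while
\[
\inf_{\hat\beta}\sup_P P\big(\|\hat\beta-\beta_0\|\ge c(L/n)^{1/4}\big)\ge1/2-o(1).
\]
The supremum is over the Gaussian models in $\M(1,1)\cup\M(s,\sigma)$ with $\Ep[zz']=I_K$ and $\Psi'\Psi=I_p/4$.
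\end{theorem}

\appendix
\section{Proofs of Section \ref{sec:results}}

All the lower bounds use one Gaussian family, which we describe first. Let $v\in\R^p$ have its first $s$ entries equal to $s^{-1/2}$ and the others zero, and put $\Pi=I_p-vv'$. Write $z=(z^1,z^2)\in\R^p\times\R^{K'}$, where $K'=K-p\ge K/2$. Let $(z,f,g)$ be centered Gaussian, with $z\sim N(0,I_K)$, $(f,g)\sim N(0,I_2)$, and $z^1$ independent of $(z^2,f,g)$. For positive $\gamma,\lambda,a,\sigma$, set
\begin{equation}\label{family}
x=\gamma\,\Pi z^1+\lambda fv,\qquad y=af+\sigma g,\qquad \sigma'=(a^2+\sigma^2)^{1/2}.
\end{equation}
For a unit vector $w\in\R^{K'}$, we consider three laws.
\begin{itemize}
\item Under $Q$, the vector $z^2$ is independent of $(f,g)$.
\item Under $P_{\rho,w}$, where $0<\rho<1$, we have $\Ep[z^2f]=\rho w$ and $\Ep[z^2g]=0$. Then \eqref{model} holds with $\beta_0=av/\lambda$ and $\xi=\sigma g$.
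\item Under $P^0_{\rho,w}$, where $0<\rho<\sigma/\sigma'$, we have $\Ep[z^2f]=\rho w$ and $\Ep[z^2g]=-a\rho w/\sigma$. Then $\Ep[zy]=0$, so \eqref{model} holds with $\beta_0=0$ and noise level $\sigma'$.
\end{itemize}
Under the last two laws, $\Psi\delta=(\gamma\Pi\delta,\ \lambda\rho\,(v'\delta)w)$, so $\Psi$ has full column rank. We use the same symbols for the laws of the $n$ observations. For fixed $n$, we have $P^0_{\eta,w}\to Q$ in total variation as $\eta\downarrow0$.

Let $\mathcal W_k$ be the set of vectors in $\R^{K'}$ with $k$ entries equal to $\pm k^{-1/2}$ and the others zero. Let $\bar P$ be the average of $P_{\rho,w}$ over $w\in\mathcal W_s$, with $\rho=\eps_s/2$. For $t=\sqrt{KL}/s$ we have $4n\rho^2/s=\log(1+t)$, and hence
\[
\frac{s^2}{K'}\{\cosh(4n\rho^2/s)-1\}=\frac{s^2}{K'}\cdot\frac{t^2}{2(1+t)}\le\frac{L}{1+t}.
\]
The data are the same function of $(z,f,g)$ under all these laws. Lemma \ref{lem:chi} therefore gives
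\begin{equation}\label{chi}
\chi^2(\bar P,Q)\le\sqrt{2n},\qquad\text{and}\qquad\chi^2(\bar P,Q)\to0\ \text{ if }K/(s^2L)\to\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
(a) Since $\beta_0\in\mathcal B$, the vector $\delta=\hat\beta-\beta_0$ is $2s$-sparse. It lies in the cone defining $\kappa_q(s)$, with $S$ the positions of its $s$ largest entries. By Minkowski's inequality, $T(\hat\beta)\le T(\beta_0)+H_n^{1/2}\|\delta\|_1$. Hence
\[
\|\hat\Psi\delta\|_\infty\le\tau\{T(\hat\beta)+T(\beta_0)\}\le2\tau T(\beta_0)+\tau H_n\|\delta\|_1\le2\tau T(\beta_0)+\theta\|\hat\Psi\delta\|_\infty.
\]
Rearranging and using the definition of $\kappa_q(s)$ gives the claim.

(b) Let $\gamma\in(0,1/4)$ be a constant, chosen below. Take $p=\lfloor\gamma^2/\tau\rfloor$, and note that $\tau=(1+o(1))\sqrt{2\log K/n}$. Use \eqref{family} with $s=p$, $\lambda=\sqrt p$, $a=1$ and $\sigma=\tau$, so that $x=\gamma\Pi z^1+f\mathbf 1$. Let $\mathcal P_n$ consist of the laws $P_{\rho,w}$ with $\rho=\eps_p/2$ and $w\in\mathcal W_p$, together with one law $P^0=P^0_{\eta,w}$ within total variation $1/n$ of $Q$. The former have $\beta_0=\mathbf 1/p$ and sparsity bound $p$. The latter has $\beta_0=0$ and sparsity bound $1$. The two values of $\beta_0$ are at $\ell_1$-distance one, and by \eqref{chi} the total variation distance between $\bar P$ and $P^0$ tends to zero. This proves the lower bound.

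It remains to check the sample quantities. Each bound below holds with probability tending to one, uniformly over the models concerned. We have $\Ep[z_\ell^2x_j^2]=1+\gamma^2(1-1/p)+2\Psi_{\ell j}^2$, with $|\Psi_{\ell j}|\le\gamma$ for $n$ large and $\eta$ small. Also $\xi$ is independent of $z$. There are polynomially many averages, and their summands have bounded moments of every order after scaling. Therefore
\[
1\le H_n\le1+4\gamma^2,\qquad T(\beta_0)^2\le2\Ep[\xi^2],\qquad\max_{\ell,j}|\hat\Psi_{\ell j}-\Psi_{\ell j}|=o(1).
\]

Under $P^0$, every $\delta$ in the cone of order one has $\|\Pi\delta\|_\infty\ge(1/4-1/p)\|\delta\|_1$. Thus $\kappa_1(1)\ge\gamma/5$, and the claims follow.

Under $P_{\rho,w}$, standard Gaussian bounds give
\[
\lambda_{\min}(\En[z^1z^{1\prime}])\ge1/2,\qquad\|\En[z^1f]\|\le2\sqrt{p/n},\qquad\max_{\ell>p,\ j\le p}|\En[z_\ell z_j]|\le2\tau.
\]
The $K-2p$ entries of $z^2$ outside the support of $w$ are independent of each other and of $f$. One of them therefore satisfies $|\En[z_\ell f]|\ge(1-\gamma)\tau$. Given $\delta\in\R^p$, put $h=\Pi\delta$, $d=\mathbf 1'\delta$ and $X=\|\hat\Psi\delta\|_\infty$. Then $x'\delta=\gamma h'z^1+df$ and $\|\delta\|_1\le\|h\|_1+|d|$. The first $p$ rows of $\hat\Psi$ give $\sqrt pX\ge\gamma\|h\|/2-2|d|\sqrt{p/n}$. Since $p\tau\le\gamma^2$ and $4/\sqrt n\le\tau$, it follows that
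\[
\tau\|h\|_1\le2\gamma X+\gamma\tau|d|.
\]
Row $\ell$ then gives
\[
X\ge(1-\gamma)\tau|d|-2\gamma\tau\|h\|_1\ge(1-\gamma-2\gamma^2)\tau|d|-4\gamma^2X.
\]
Combining the two displays yields
\[
\frac{\tau H_n}{\kappa_1(p)}\le(1+4\gamma^2)\Big\{2\gamma+\frac{(1+\gamma)(1+4\gamma^2)}{1-\gamma-2\gamma^2}\Big\}.
\]
The right side is below $\theta$ for small $\gamma$. Finally, $\tau T(\beta_0)/\kappa_1(p)\le\theta T(\beta_0)\le\sqrt2\,\theta\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let the true model belong to $\M(s_0,\sigma_0)$, with $(s_0,\sigma_0)\in\Theta$. Write $\Delta_l(u)=\hat m_l(u)-m(u)$. In each use of Lemma \ref{lem:conc}, we add a large multiple of $L$ to $t$. All the events in Steps 1, 3 and 4 then hold together with probability at least $1-1/n$.

Step 1. (The first fold.) Apply Lemma \ref{lem:conc} with $t=CsL$, and take a union bound over sets of $4s$ regressors and $s$ instruments. If $c_0$ is small, then for all $s\le s_{\max}$ and all indices $u$ involving at most $4s$ regressors,
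\begin{equation}\label{fold1}
\tfrac12\|u\|_P\le\|u\|_{\hat P}\le2\|u\|_P,\qquad\|\Delta_1(u)\|_{(s)}\le Cr_s\|u\|_P.
\end{equation}
In particular $\|x_j\|_{\hat P}\le2$ for all $j$. For an arbitrary $\delta$, let $\tilde\delta$ be the random $s$-sparse vector with mean $\delta$ from Lemma \ref{lem:maurey}. Jensen's inequality and \eqref{fold1} give
\begin{equation}\label{transfer}
\|\Delta_1(x'\delta)\|_{(s)}\le Cr_s\,\Ep_{\tilde\delta}\|x'\tilde\delta\|_{\hat P}\le Cr_s\big\{\|x'\delta\|_{\hat P}+2\|\delta\|_1/\sqrt s\big\}.
\end{equation}

Step 2. (The candidate of the true order.) In this step $s=s_0$. Condition M(iii) implies $\|\delta\|\le\|\Psi\delta\|_{(s)}/\mu+\|\delta\|_1/(4\sqrt s)$ for every $\delta$. By \eqref{transfer}, for a suitable $C_0$ and small $c_0$,
\begin{equation}\label{nsp}
\|\delta\|\le C_0G_s(x'\delta)+\frac{\|\delta\|_1}{3\sqrt s}\qquad\text{for all }\delta\in\R^p.
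\end{equation}
Take $\delta=\bar b_s-\beta_0$, $\bar G=G_s(y-x'\bar b_s)$ and $G_0=G_s(\xi)$. Then $G_0\le C\sigma_0r_s$ by \eqref{fold1}, and $G_s(x'\delta)\le\bar G+G_0$ because $G_s$ is a seminorm. Sparsity gives $\|\bar b_s\|_1-\|\beta_0\|_1\ge\|\delta\|_1-2\sqrt s\|\delta\|$. Optimality in \eqref{program} and \eqref{nsp} now yield
\[
\frac{\|\delta\|_1}{\sqrt s}+4C_0\bar G\le4C_0G_0+2\|\delta\|\le6C_0G_0+2C_0\bar G+\frac{2\|\delta\|_1}{3\sqrt s}.
\]
Hence $\|\delta\|_1/\sqrt s$, $\bar G$ and, by \eqref{nsp}, $\|\delta\|$ are all at most $C\sigma_0r_s$.

The entries of $\bar b_s$ outside its $s$ largest have $\ell_1$-norm at most $\|\delta\|_1$. Lemma \ref{lem:maurey} therefore bounds both $\|b_s-\bar b_s\|$ and $\|x'(b_s-\bar b_s)\|_{\hat P}$ by $\sqrt5\|\delta\|_1/\sqrt s$. Since $m(u_s)=\Psi(\beta_0-b_s)$, we conclude that
\begin{equation}\label{cand}
\|b_{s_0}-\beta_0\|\le C\sigma_0r_{s_0},\qquad\|m(u_{s_0})\|\le C\sigma_0r_{s_0},\qquad\|u_{s_0}\|_{\hat P}\le C\sigma_0.
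\end{equation}

Step 3. (The selected instruments.) Condition on the first fold and fix $s'<s$. Write $u=u_{s'}-u_s$, $m=m(u)$, $\Delta=\Delta_2(u)$, $J=J_{ss'}$ and $k=k_s\ge s$. We claim that
\begin{equation}\label{screen}
\|m\|_{(s)}\le2\|m_J\|+C\|u\|_P\,\eps_s.
\end{equation}
This is trivial if $k=K$. Otherwise $s^2/L\le k<K$, so that $s\log(2eK/k)\le s\log(2eKL/s^2)\le CD(s)$. Partition the instruments into $\lceil k/s\rceil$ blocks of size at most $2Ks/k$. Each block has at most $(2eK/k)^s$ subsets of size at most $s$. By Lemma \ref{lem:conc}, the restriction of $\Delta$ to any such subset has norm at most $\eta=C\|u\|_P\eps_s$. An entry that is not among the $s$ largest of its block is then at most $\eta/\sqrt s$ in absolute value. Therefore
\[
\|\Delta\|_{(k)}^2\le\lceil k/s\rceil\eta^2+k\eta^2/s\le3k\eta^2/s.
\]
Let $J^*$ contain the positions of the $s$ largest entries of $m$. This set does not depend on the second fold, so Lemma \ref{lem:conc} also gives $\|\Delta_{J^*}\|\le\eta$. By the choice of $J$, every entry of $m+\Delta$ outside $J$ is at most $\|(m+\Delta)_J\|/\sqrt k$ in absolute value. Thus
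\[
\|m_{J^*\setminus J}\|\le\|\Delta_{J^*}\|+\sqrt{s/k}\,\big(\|m_J\|+\|\Delta\|_{(k)}\big)\le\|m_J\|+3\eta,
\]
which proves \eqref{screen}.

Step 4. (The statistics $N_{ss'}$.) Condition on the first two folds. Keep $J$ and $k$ as in Step 3, and let $u$ be any of $u_s$, $u_{s'}$ and $u_{s'}-u_s$. We claim that
\begin{equation}\label{normest}
\big|N_{ss'}(u)-\|m(u)_J\|\big|\le C\|u\|_P\,\eps_s.
\end{equation}
Put $X=\|m(u)_J\|$. Lemma \ref{lem:conc} gives $|m(u)_J'\Delta_l(u)_J|\le CX\|u\|_P\sqrt{L/n}$ for $l=3,4$. Applied to blocks of $\lceil L\rceil$ elements of $J$, it gives $\|\Delta_3(u)_J\|^2\le C\|u\|_P^2(k+L)/n$. Applied to the fourth fold conditionally on the third, it then gives
\[
|\Delta_3(u)_J'\Delta_4(u)_J|\le C\|u\|_P^2\sqrt{(k+L)L}\,/n.
\]
Moreover $\sqrt{kL}\le CD(s)$. Indeed, if $s^2\ge KL$ then $D(s)\ge\sqrt{KL}\log2$, and otherwise $\sqrt{kL}\le s+L$ and $D(s)\ge s\log2$. Hence
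\[
|\hat m_3(u)_J'\hat m_4(u)_J-X^2|\le2X\eta+\eta^2,\qquad\eta=C\|u\|_P\eps_s.
\]
It follows that $X-3\eta\le N_{ss'}(u)\le X+\eta$, which is \eqref{normest}.

Step 5. (The true pair is accepted.) For large $C_1$, conditions \eqref{acc1} and \eqref{acc2} hold at $(s_0,\sigma_0)$ by \eqref{cand}, \eqref{normest} and \eqref{fold1}. For $s'<s_0$, the vector $\delta=b_{s_0}-b_{s'}$ is $4s_0$-sparse and $x'\delta=u_{s'}-u_{s_0}$. Condition M(iii) gives $\mu\|\delta\|\le\|m(x'\delta)\|_{(s_0)}$. Then \eqref{acc3} follows from \eqref{screen}, \eqref{normest} and \eqref{fold1}.

Step 6. (Comparing accepted pairs.) Let $(s,\sigma)$ and $(s',\sigma')$ be accepted, with $s'<s$. Put $\delta=b_s-b_{s'}$ and $J=J_{ss'}$. We apply \eqref{acc3}, and then \eqref{acc2} for both pairs, each time together with \eqref{normest} and \eqref{fold1}:
\begin{align*}
\|\delta\|&\le C\big\{\|m(u_s)_J\|+\|m(u_{s'})_J\|+(\|u_s\|_P+\|u_{s'}\|_P)\eps_s\big\}\\
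&\le C\big\{\sigma r_s+\sigma'r_{s'}+(\|u_s\|_P+\|u_{s'}\|_P)\eps_s\big\}.
\end{align*}
By \eqref{acc1}, $\|u_s\|_P\eps_s\le C\sigma r_s$ and $\|u_{s'}\|_P\le C\sigma'$. Since $\delta$ is $4s$-sparse, Condition M(ii) gives $\|x'\delta\|_P\le2\sqrt{s\wedge\Lambda}\,\|\delta\|$. So we also have
\[
\|u_{s'}\|_P\,\eps_s\le\|u_s\|_P\,\eps_s+2\sqrt{\Gamma(s)}\,\|\delta\|.
\]
If $\Gamma(s)\le c_1$ with $c_1$ small, the last term can be absorbed into the left side of the bound for $\|\delta\|$. In all cases,
\begin{equation}\label{compare}
\|b_s-b_{s'}\|\le C\big\{\sigma r_s+\sigma'r_{s'}+1\{\Gamma(s)>c_1\}\,\sigma'\eps_s\big\}\le C\max\{\psi(s,\sigma),\psi(s',\sigma')\},
\end{equation}
where the last inequality uses the hypothesis on $\psi$.

By Step 5 and the definition of $\hat s$, some accepted pair $(\hat s,\hat\sigma)$ has $\psi(\hat s,\hat\sigma)\le2\psi(s_0,\sigma_0)$. If $\hat s\ne s_0$, apply \eqref{compare} to this pair and $(s_0,\sigma_0)$, ordered by sparsity. Together with \eqref{cand}, this gives $\|\hat\beta-\beta_0\|\le C\psi(s_0,\sigma_0)$.
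\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $s'>s/64$ or $\sigma'<2\sigma$, the claim follows from the definition of a profile and $\eps_s\le Cr_s$. Otherwise use \eqref{family} with
\[
\gamma=1/2,\qquad\lambda=1/\eps_s,\qquad a=(\sigma'^2-\sigma^2)^{1/2}\ge\sqrt3\,\sigma'/2,\qquad\rho=\eps_s/2.
\]
We have $\Ep[xx']=\Pi/4+\lambda^2vv'$, and $\Gamma(s)\ge2$ means that $\lambda^2\le(s\wedge\Lambda)/2$. Thus Condition M(ii) holds throughout the family.

We check Condition M(iii) for $P_{\rho,w}$ with $w\in\mathcal W_s$. The vector $m=2\Psi\delta=(\Pi\delta,(v'\delta)w)$ has norm $\|\delta\|$. Since $|v'\delta|\le\|\delta\|_1/\sqrt s$ and $\|v\|_1=\|w\|_1=\sqrt s$, we have $\|m\|_1\le3\|\delta\|_1$. If $\|\delta\|_1\le4\sqrt s\|\delta\|$, Lemma \ref{lem:top} gives $\|\Psi\delta\|_{(s)}\ge\|\delta\|/26$. Hence $P_{\rho,w}\in\M(s,\sigma)$.

Next let $\|\delta\|_1\le4\sqrt{s'}\|\delta\|$. Then $|v'\delta|\le\|\delta\|/2$, so $\|\Pi\delta\|\ge\sqrt3\|\delta\|/2$ and $\|\Pi\delta\|_1\le2\|\delta\|_1\le10\sqrt{s'}\|\Pi\delta\|$. By Lemma \ref{lem:top},
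\begin{equation}\label{loworder}
\|\Pi\delta/2\|_{(s')}\ge\sqrt3\,\|\delta\|/44\ge\|\delta\|/26.
\end{equation}
Hence $P^0_{\eta,w}\in\M(s',\sigma')$ for all small $\eta>0$.

Let $\hat\beta$ attain $\psi$, and let $\mathcal E=\{\|\hat\beta\|>\psi(s',\sigma')\}$. Letting $\eta\downarrow0$ gives $Q(\mathcal E)\le1/n$. By the Cauchy--Schwarz inequality and \eqref{chi},
\[
\bar P(\mathcal E)\le\{(1+\sqrt{2n})/n\}^{1/2}=o(1).
\]
Also $\bar P(\|\hat\beta-av/\lambda\|>\psi(s,\sigma))\le1/n$. With positive $\bar P$-probability neither event occurs, and so
\[
\psi(s,\sigma)+\psi(s',\sigma')\ge a/\lambda\ge\sqrt3\,\sigma'\eps_s/2.
\]
If $K/(s^2L)\to\infty$, then $\bar P(\mathcal E)\le Q(\mathcal E)+o(1)$ by \eqref{chi}. The same conclusion then holds for any fixed failure probability below $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Take $\psi=C\sigma r_s$, with $C\ge1$ such that $\eps_s\le Cr_s$. If $s=s'$, then $\psi(s',\sigma')\ge\sigma'\eps_s$. If $\sigma=\sigma'$, then $\psi(s,\sigma)\ge\sigma'\eps_s$. In both cases Theorem \ref{thm:main}(a) applies.
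\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:both}]
In (a), the hypothesis of Theorem \ref{thm:main}(a) is vacuous. In (b), it holds for $\psi=\sigma(r_s+\eps_{\bar s})$ because $\eps_s\le\eps_{\bar s}$. For the converse, apply Theorem \ref{thm:main}(b) to $(\bar s,\sigma)$ and $(s,1)$, and let $\sigma\downarrow0$. This gives $\phi(s)\ge c\eps_{\bar s}$, while $\phi(s)\ge r_s$ by definition.

In (c), we have $\eps_s\asymp r_s$. Both $R\sigma r_s$ and $\sqrt{\bar s}\,\sigma'r_{s'}$ are at least $\sigma'r_s$, so Theorem \ref{thm:main}(a) gives the upper bound. Theorem \ref{thm:main}(b), applied to $(\bar s,1)$ and $(1,R)$, gives $M\max\{\sqrt{\bar s},R\}\ge cR\sqrt{\bar s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Since $K\ge n^3$, we have $D(s)\asymp sL$. Let $s$ be the smallest integer with $\Gamma(s)\ge2$. Then $s\asymp\sqrt{n/L}$, and $64\le s\le s_{\max}$ for large $n$. Put $\sigma=\eps_s\asymp(L/n)^{1/4}$. Both $r_1$ and $\sigma r_s$ are of order $(L/n)^{1/2}$, so Corollary \ref{cor:one} gives the first claim.

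Use \eqref{family} with $\gamma=1/2$, $\lambda=1/\eps_s$, $\rho=\eps_s/2$ and $a=(1-\sigma^2)^{1/2}$, so that $\sigma'=1$. As in the proof of Theorem \ref{thm:main}(b), $P_{\rho,w}\in\M(s,\sigma)$ for $w\in\mathcal W_s$. By \eqref{loworder}, $P^0_{\rho,w}\in\M(1,1)$ for $w\in\mathcal W_{K'}$. All these models have $\Psi'\Psi=I_p/4$.

Under $P^0_{\rho,w}$, the standard normal variable $\sigma f-ag$ has covariance $w/2$ with $z^2$, and $af+\sigma g$ is independent of both. Let $\bar P^0$ be the average of these laws over $w\in\mathcal W_{K'}$. Since $K'\{\cosh(n/K')-1\}\to0$, Lemma \ref{lem:chi} gives $\chi^2(\bar P^0,Q)\to0$. Also $\chi^2(\bar P,Q)\to0$ by \eqref{chi}. The total variation distance between $\bar P$ and $\bar P^0$ thus tends to zero, while their values of $\beta_0$ are at distance $a\eps_s$. Under one of the two mixtures, any estimator errs by at least $a\eps_s/2$ with probability at least $1/2-o(1)$.
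\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:conc}
Assume i.i.d.\ data satisfying Condition M(ii). Let $V$ be a subspace of $\R^K$ and $U$ a linear space of indices. For $t>0$, put $\zeta=(\dim V+\dim U+t)/n$. For each fold $l$, with probability at least $1-4e^{-t}$, all $\nu\in V$ and $u\in U$ satisfy
\[
|\nu'\{\hat m_l(u)-m(u)\}|\le C(\sqrt\zeta+\zeta)\|\nu\|\|u\|_P,\qquad|\mathbb E_l[u^2]-\Ep[u^2]|\le C(\sqrt\zeta+\zeta)\|u\|_P^2.
\]
\end{lemma}
\begin{proof}
If $\|\nu\|=\|u\|_P=1$, the variables $(z'\nu)u$ and $u^2$ have sub-exponential norm at most $B^2$. Apply Bernstein's inequality on $1/4$-nets of the two unit spheres, which have at most $9^{\dim V}$ and $9^{\dim U}$ points. The supremum of a bilinear or quadratic form is at most twice its maximum absolute value on the nets; see \cite[Sections 2.8 and 4.4]{Vershynin}. Indices with $\|u\|_P=0$ vanish on the sample almost surely.
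\end{proof}

The next lemma is Maurey's sampling argument \cite{Pis}. Its use in \eqref{transfer} follows the transfer principle of \cite{Oli}.

\begin{lemma}\label{lem:maurey}
Let $\|\cdot\|_*$ be a Hilbert seminorm on $\R^p$ in which the basis vectors $e_j$ have length at most $R$, and let $h\in\R^p$. There is a random $s$-sparse vector $\tilde h$ with mean $h$ and $\Ep\|\tilde h-h\|_*^2\le R^2\|h\|_1^2/s$. A deterministic $s$-sparse vector with the same error bound can be found in $s$ greedy steps.
\end{lemma}
\begin{proof}
Assume $h\ne0$. Let $V_1,\dots,V_s$ be independent, each equal to $\|h\|_1{\rm sign}(h_j)e_j$ with probability $|h_j|/\|h\|_1$. Their average has the stated mean and variance. For the deterministic version, choose $V_i$ successively among these values to minimize $\|\sum_{l\le i}(V_l-h)\|_*^2$. A random choice increases this quantity by at most $R^2\|h\|_1^2$ on average, and the best choice does no worse.
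\end{proof}

\begin{lemma}\label{lem:top}
If $\|m\|_1\le R\sqrt s\|m\|$, then $\|m\|_{(s)}\ge\|m\|/(1+R)$.
\end{lemma}
\begin{proof}
Entries outside the $s$ largest are at most $\|m\|_{(s)}/\sqrt s$ in absolute value. Hence $\|m\|^2\le\|m\|_{(s)}^2+\|m\|_1\|m\|_{(s)}/\sqrt s\le(1+R)\|m\|\|m\|_{(s)}$.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\rho^2\le1/2$ and $k\le K'$. Let $F_w$ be the law of $n$ independent copies of a centered Gaussian vector $(Z,f)$ with $Z\sim N(0,I_{K'})$, $f\sim N(0,1)$ and $\Ep[Zf]=\rho w$. Let $\bar F$ be the average of $F_w$ over $w\in\mathcal W_k$. Then
\[
\chi^2(\bar F,F_0)^2\le2\exp\Big[\frac{k^2}{K'}\Big\{\cosh\Big(\frac{4n\rho^2}{k}\Big)-1\Big\}\Big]-2.
\]
\end{lemma}
\begin{proof}
Write the covariance matrix of $(Z,f)$ as $I+E_w$, where $E_w$ has operator norm $\rho<1$. Gaussian integration gives
\[
\int\frac{dF_w\,dF_{\tilde w}}{dF_0}=\det(I-E_wE_{\tilde w})^{-n/2}=(1-\rho^2w'\tilde w)^{-n}.
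\]
Let $w$ and $\tilde w$ be independent and uniform on $\mathcal W_k$, and put $Y=\rho^2w'\tilde w$. Since $|Y|\le1/2$, we have $\chi^2(\bar F,F_0)\le\Ep[e^{2n|Y|}-1]$. By Jensen's inequality and $(e^{|t|}-1)^2\le2\cosh(2t)-2$, its square is at most $2\Ep\cosh(4nY)-2$.

Given the number $H$ of common support points, $kw'\tilde w$ is a sum of $H$ independent signs. Hence $\Ep\cosh(4nY)=\Ep[b^H]$, where $b=\cosh(4n\rho^2/k)$. The variable $H$ is hypergeometric. By \cite[Theorem 4]{Hoe}, the expectation of a convex function of $H$ is at most its expectation under the binomial law with parameters $k$ and $k/K'$. Therefore $\Ep[b^H]\le\exp\{k^2(b-1)/K'\}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bar} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 2002.
\bibitem{BCKRT} A. Belloni, V. Chernozhukov, A. Kaul, M. Rosenbaum and A. B. Tsybakov. Pivotal estimation via self-normalization for high-dimensional linear models with error in variables. Preprint, 2017.
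\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika} 98, 2011.
\bibitem{BHN} A. Belloni, C. Hansen and W. Newey. High-dimensional linear models with many endogenous variables. arXiv:1712.08102. Numbering refers to the version of March 28, 2019.
\bibitem{BRT} A. Belloni, M. Rosenbaum and A. B. Tsybakov. Linear and conic programming estimators in high-dimensional errors-in-variables models. arXiv:1408.0241.
\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{CK} M. Caner and A. B. Kock. High dimensional linear GMM. arXiv:1811.08779.
\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 2017.
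\bibitem{GR} E. Gautier and C. Rose. Fast, robust inference for linear instrumental variables models using self-normalized moments. arXiv:2211.02249.
\bibitem{GRT} E. Gautier, C. Rose and A. B. Tsybakov. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, revision of 2018.
\bibitem{GLT} D. Gold, J. Lederer and J. Tao. Inference for high-dimensional instrumental variables regression. arXiv:1708.05499.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{ITV} Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem{MS} A. Mikusheva and L. Sun. Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89, 2022.
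\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares and restricted eigenvalue properties. Preprint, 2013.
\bibitem{PJ} H. B. Petersen and P. Jung. Robust instance-optimal recovery of sparse signals at unknown noise levels. \emph{Inf. Inference} 11, 2022.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{SZ} T. Sun and C.-H. Zhang. Scaled sparse linear regression. \emph{Biometrika} 99, 2012.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Ver} N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6, 2012.
\bibitem{Zhu} Y. Zhu. Sparse linear models and $\ell_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. \emph{J. Econometrics} 202, 2018.
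\end{thebibliography}

\end{document}
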